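\documentclass[oneside]{article}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[algo2e,ruled]{algorithm2e}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{$HS^2$ Revisited: A Short Proof and a Correction\\
for Active Learning over Hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the query bound of Chien, Zhou and Li for the
hypergraph active learning algorithm $HS^2$. The proof counts bisection
queries one distance scale at a time, and bounds each count by the length of a
chain of sets. The clusteredness hypothesis of the original theorem has two
readings. Under the one used in the original proof, we obtain the full bound
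with a smaller last term. Under the literal one, which lets cut components
overlap partially, we show that the theorem is false. For that reading we
prove a corrected bound, whose additional logarithmic term is necessary.
\end{abstract}

\section{Introduction}
When labels are costly, a learner can save effort by choosing which data
points to have labeled. In graph-based active learning the points are the
nodes of a known graph, and the learner uses the edges to decide where to ask
next.

One approach is to search for the edges that join different classes. Afshani
et al.~\cite{afshani} locate them by binary search along paths. The $S^2$
algorithm of Dasarathy, Nowak and Zhu~\cite{dnz} always bisects a shortest
path among those with differently labeled ends, and so needs fewer queries
when the cut edges lie close together. En Gad et al.~\cite{engad} adapted it
to weighted graphs.

Relations among more than two points are described by hypergraphs. Chien, Zhou
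and Li~\cite{czl} extended $S^2$ to hypergraphs with any number of classes,
under the name $HS^2$. Their main result, Theorem~3.5 of~\cite{czl}, bounds
the number of label queries needed to find all cut hyperedges, and their
bounds for pairwise queries are derived from it. The proofs of such bounds
that we know~\cite{dnz,engad,czl} share one plan: divide the execution into
runs, estimate the cost of a run, and sort the runs into long and short ones.

This paper makes three contributions. First, we give a proof without runs
(Theorem~\ref{thm:main}). It applies to every labeled hypergraph, and it gives
the bound of~\cite{czl}, slightly improved, under the form of the hypothesis
that the proof in~\cite{czl} invokes. Second, we show that the definition
printed in~\cite{czl} is weaker than that form, and that \emph{with the
printed definition the theorem is false} (Proposition~\ref{prop:counter}). So
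we do not prove the literal statement, and it cannot be proved. The two forms
agree for graphs, and whenever each cut hyperedge meets only two components.
Third, we adapt our count to obtain a valid bound under the printed definition
(Theorem~\ref{thm:literal}).

Section~\ref{sec:prob} fixes the notation. Section~\ref{sec:point} recalls the
algorithm, states the results and compares the argument with earlier ones. The
supplement contains complete proofs, which use no outside results.

\section{Problem formulations}\label{sec:prob}
Let $G=(V,E)$ be a hypergraph on $n$ nodes with an unknown labeling
$f:V\to[k]$. A query at a node $v$ reveals $f(v)$. The \emph{cut set} $C$
consists of the hyperedges on which $f$ is not constant, and the learner has
to find it with probability at least $1-\delta$, where $\delta\in(0,1)$. We
assume $C\neq\emptyset$, as otherwise there is nothing to find. Put
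\[
\partial C=\bigcup_{e\in C}e,\qquad R=\min(|C|,|\partial C|).
\]
Let $V_1,\dots,V_T$ be the connected components of $G-C$; the labeling is
constant on each. For $r\ne s$, the \emph{cut component} $C_{rs}=C_{sr}$ is
the set of cut hyperedges that meet both $V_r$ and $V_s$. Let $m$ be the
number of pairs $r<s$ with $C_{rs}\neq\emptyset$. The cut components cover
$C$, and they overlap when a hyperedge meets three or more of the $V_i$.

A \emph{path} of length $\ell$ is a sequence of nodes $w_0,\dots,w_\ell$ in
which consecutive nodes share a hyperedge. Its \emph{midpoint} is either of
$w_{\lfloor\ell/2\rfloor}$ and $w_{\lceil\ell/2\rceil}$. We write $d$ for the
distance in $G-C$, and $d(u,e)=\min_{w\in e}d(u,w)$. Thus $d(u,e)$ is finite
exactly when $e$ meets the component of $u$.

\section{$HS^2$ with a pointwise oracle}\label{sec:point}
Algorithm~\ref{alg} restates $HS^2$-point from~\cite{czl}. It maintains the
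set $L$ of labeled nodes and the set $D\subseteq C$ of deleted hyperedges, and
it \emph{recovers} $C$ if it ends with $D=C$. Ties are broken arbitrarily.

\begin{algorithm2e}[htb]
\caption{$HS^2$-point~\cite{czl}}\label{alg}
\DontPrintSemicolon
\KwIn{a hypergraph $G$ and a budget $\mathcal Q$}
$L\leftarrow\emptyset$, $D\leftarrow\emptyset$\;
\While{$|L|\le\mathcal Q$ and $L\ne V$}{
  $\ell\leftarrow$ the least length of a path in $G-D$ between two
  differently labeled nodes of $L$ ($\infty$ if there is none)\;
  \eIf{$\ell<\infty$}{
    $w\leftarrow$ the midpoint of such a path of length $\ell$
    (a \emph{bisection})\;
  }{
    $w\leftarrow$ a uniform node of $V\setminus L$ (a \emph{random query})\;
  }
  Query $w$ and add it to $L$\;
  $D\leftarrow\{e\in E: e\cap L\text{ contains two different labels}\}$\;
}
\Return the connected components of $G-D$\;
\end{algorithm2e}

The definition of $D$ gives $\ell\ge2$. The chosen midpoint disagrees with one
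end of its path, so by the minimality of $\ell$ it is not yet in $L$. The
number of queries is measured by the following parameters, taken
from~\cite{dnz,czl}.

\begin{definition}[Balancedness]
Let $\beta=\min_{i\in[T]}|V_i|/n$, and put
$q(\delta)=\log(1/(\beta\delta))/\log(1/(1-\beta))$.
\end{definition}

\begin{definition}[Distance between cut hyperedges]\label{def:dist}
For $e,e'\in C$, let $\Delta(e,e')$ be the maximum of $d(u,e')+d(v,e')+1$ over
all $u,v\in e$ that lie in two distinct components, both of which meet $e'$.
It is $\infty$ if there is no such pair. The digraph $H_\kappa$ on $C$ has an
arc $e\to e'$ when $\Delta(e,e')\le\kappa$.
\end{definition}

\begin{definition}[Clusteredness]\label{def:clust}
The cut set is \emph{$\kappa$-clustered} if each non-empty $C_{rs}$ induces a
strongly connected subgraph of $H_\kappa$. It is \emph{strictly
$\kappa$-clustered} if each non-empty $C_{rs}$ is a strongly connected
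component of $H_\kappa$.
\end{definition}

In~\cite{czl} the minimum defining $\beta$ is printed over $[k]$; the sampling
lemma quoted there from~\cite{dnz} takes it over all components, as we do. We
also take $1\le\kappa\le n$ throughout. Finite values of $\Delta$ are less
than $n$, so a larger $\kappa$ describes no further instances.

Theorem~3.5 of~\cite{czl} asserts that a $\kappa$-clustered cut set is
recovered with probability at least $1-\delta$ whenever the budget exceeds
\begin{equation}\label{eq:czl}
\mathcal Q^*(\delta)=q(\delta)+m\lceil\log_2n-\log_2\kappa\rceil
+R\,(\lceil\log_2\kappa\rceil+1).
\end{equation}
The first notion in Definition~\ref{def:clust} is the one printed as
Definition~3.4 of~\cite{czl}. The strict notion is the one invoked in the
proof of Lemma~6.2 there, and it is the direct analogue of the definition
in~\cite{dnz}. It forces any two cut components to be equal or disjoint. If
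every cut hyperedge meets just two components, then no arc joins different cut
components and the two notions coincide.

Our first result needs neither notion. A hyperedge may be deleted on account
of any two of its nodes with different labels, so we maximize over exactly
those pairs:
\[
\Delta^*(e,e')=\max\{d(u,e')+d(v,e')+1:\ u,v\in e,\ f(u)\ne f(v)\}.
\]
Let $H^*_\kappa$ be the digraph on $C$ with an arc $e\to e'$ when
$\Delta^*(e,e')\le\kappa$.

\begin{theorem}\label{thm:main}
Let $\mu$ be the number of strongly connected components of $H^*_\kappa$.
Algorithm~\ref{alg} recovers $C$ with probability at least $1-\delta$ if
\begin{equation}\label{eq:main}
\mathcal Q\ \ge\ q(\delta)+\mu\,(\lceil\log_2n\rceil-\lceil\log_2\kappa\rceil)
+R\lceil\log_2\kappa\rceil .
\end{equation}
If $C$ is strictly $\kappa$-clustered, then $\mu\le m$, and every budget
$\mathcal Q\ge\mathcal Q^*(\delta)-R$ suffices.
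\end{theorem}

\subsection{Comparison with the analysis by runs}
The proofs in~\cite{dnz,czl} bound the length of a run and the number of runs.
They then use a propagation lemma to follow the discoveries inside each cut
component and show that only its first run is long. We instead fix $j$ and
look at the moments when $2^{j-1}<\ell\le2^j$. The sets $D$ at these moments
form a strictly increasing chain, and $|C|$, $|\partial C|$ and $\mu$ are
three bounds on its length, the last one valid at scales above $\kappa$. We
never need to know which hyperedge a search finds or which cut component it
belongs to. One inequality, \eqref{eq:key} below, does the work of both the
propagation lemma and the witness-set argument.

Several ingredients are inherited. The halving of $\ell$, the union bound for
the random queries, and the use of an arc from a found to an unfound cut edge
come from~\cite{dnz}; for the last, see also Lemma~1 of~\cite{engad}. The
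observation that $|C|$ can replace $|\partial C|$ is from~\cite{czl}. Counting
by distance scale, with disjoint balls as in the proof of
Theorem~\ref{thm:literal}, is familiar from the analysis of greedy online
Steiner trees~\cite{alonazar}.

\subsection{Overlapping cut components}
When cut components overlap partially, a hyperedge of $C_{rs}$ can be deleted
with no label known in $V_s$. Such deletions may disconnect what remains of
$C_{rs}$ in $H_\kappa$. Lemma~6.2 of~\cite{czl} does not account for this, and
the theorem fails as a result.

\begin{proposition}\label{prop:counter}
For all integers $b\ge3$ and $K\ge1$ there is a labeled hypergraph with $k=2$,
$T=m=3$, $\beta>1/4$,
\[
n=4(K+1)(2^b-2)+20,\qquad |C|=K+2^{b+1}-2,
\]
whose cut set is $2$-clustered, and on which Algorithm~\ref{alg} needs $bK+5$
queries with probability at least $1/64$, however ties are broken.
\end{proposition}

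For example, take $b=3$, $K=100$ and $\delta=1/100$. Then $n=2444$ and
$|C|=114$, so $\mathcal Q^*(\delta)<21+33+228=282$. Yet $305$ queries are
needed with probability greater than $\delta$. With $K=2^b$ and the same
$\delta$, we have $\mathcal Q^*(\delta)=O(K)$, while more than $K\log_2K$
queries are needed. Hence no constant factor repairs~\eqref{eq:czl}. The
following bound does hold under the printed definition.

\begin{theorem}\label{thm:literal}
If $C$ is $\kappa$-clustered, then Algorithm~\ref{alg} recovers $C$ with
probability at least $1-\delta$ provided that
\[
\mathcal Q\ \ge\ q(\delta)+2m\lceil\log_2n-\log_2\kappa\rceil
+R\left(\lceil\log_2\kappa\rceil
+\left\lceil\log_2\frac{|\partial C|}{R}\right\rceil+4\right).
\]
\end{theorem}

This is within a constant factor of~\eqref{eq:czl} when $|\partial C|\le|C|$,
and also when the hyperedges have bounded size. In the examples with $K=2^b$
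we have $R=\Theta(K)$ and $|\partial C|=\Theta(K^2)$, so the new term
$R\log_2(|\partial C|/R)$ is attained up to a constant factor. We do not claim
that the constants $2$ and $4$ are optimal.

\begin{remark}
A noiseless pairwise oracle determines the class of a node with at most $k$
comparisons. Both theorems therefore carry over to that oracle with the budget
multiplied by $k$, as in~\cite{czl}. We do not treat the noisy oracle.
\end{remark}

\section{Supplementary material}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}
Ignore the budget and let the algorithm go on until $D=C$. Since $G-D$
contains $G-C$, before every query we have
\begin{equation}\label{eq:key}
\ell\le d(u,e)+d(v,e)+1
\quad\text{for all }e\in C\setminus D\text{ and }u,v\in L
\text{ with }f(u)\ne f(v).
\end{equation}

\paragraph{Bisections.}
Give a bisection the \emph{level} $j=\lceil\log_2\ell\rceil$, so that
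$1\le j\le\lceil\log_2n\rceil$, and let $N_j$ count the bisections of level
$j$. The midpoint disagrees with an end of its path, at most
$\lceil\ell/2\rceil\le2^{j-1}$ steps away. So a bisection that deletes nothing
is followed at once by a bisection of lower level, and no level can recur
until $D$ grows. The values of $D$ just before the bisections of level $j$
therefore form a chain
\begin{equation}\label{eq:chain}
D_1\subsetneq D_2\subsetneq\dots\subsetneq D_{N_j}\subsetneq C .
\end{equation}
Each step of the chain takes a new hyperedge of $C$ and a newly labeled node
of $\partial C$, so $N_j\le R$. If $j>\lceil\log_2\kappa\rceil$, then
$\ell>\kappa$. Every deleted hyperedge contains two differently labeled nodes
of $L$, so by~\eqref{eq:key} no arc of $H^*_\kappa$ leaves $D_i$. Each set in
the chain is then a union of strongly connected components, and $N_j\le\mu$.
Summing over $j$ gives the last two terms of~\eqref{eq:main}.

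\paragraph{Random queries.}
A hyperedge $e\in C\setminus D$ meets two components with different labels. If
$L$ meets every $V_i$, then \eqref{eq:key} gives $\ell<\infty$. Hence a random
query is made only while some $V_i$ is wholly unlabeled, and it hits any such
$V_i$ with conditional probability at least $\beta$. As $T\le1/\beta$, the
probability of more than $\lceil q(\delta)\rceil$ random queries is at most
\[
T(1-\beta)^{q(\delta)}=T\beta\delta\le\delta .
\]
A budget $\mathcal Q$ allows $\lfloor\mathcal Q\rfloor+1$ queries, which
absorbs the rounding of $q(\delta)$. So \eqref{eq:main} suffices.

\paragraph{The strictly clustered case.}
Here cut components are equal or disjoint, so two hyperedges of the same
$C_{rs}$ meet the same components. Thus $\Delta^*\le\Delta$ on $C_{rs}$, and
$C_{rs}$ is strongly connected in $H^*_\kappa$. These sets cover $C$, so
$\mu\le m$. Finally,
$\lceil\log_2n\rceil-\lceil\log_2\kappa\rceil\le
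\lceil\log_2n-\log_2\kappa\rceil$. \qed

\subsection{Proof of Proposition~\ref{prop:counter}}
\paragraph{The hypergraph.}
Put $h=2^b-2$ and $M=(K+1)h+5$. Start with three trees, which have $M$ nodes
in total:
\begin{itemize}
\item a single node $x$;
\item an edge $\{a,a'\}$;
\item a node $o$ with $K+1$ paths attached: $K$ \emph{legs} of length $h$,
ending at $v_1,\dots,v_K$, and one path of length $h+1$, ending at $y$.
\end{itemize}
Attach $M$ new leaves, called \emph{pendants}, to each of $x$, $a'$ and $o$.
Call the resulting trees $V_1$, $V_2$ and $V_3$. Then $n=4M$ and $\beta>1/4$.
Give label $1$ to $V_1$ and label $2$ to $V_2\cup V_3$. The edges of the trees
form $G-C$, and the cut hyperedges are
\begin{align*}
e_i&=\{x,y,v_i\} &&(1\le i\le K),\\
g_t&=\{x,a\}\cup\{w\in V_3: d(w,y)\le t\} &&(0\le t\le 2h+1).
\end{align*}
So $|C|=K+2h+2$. We have $C_{13}=C$, while $C_{12}=C_{23}$ consists of the
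$g_t$.

\paragraph{Clusteredness.}
The inclusions $g_t\subseteq g_{t+1}$ and $e_i\subseteq g_{2h+1}$ give
$\Delta(g_t,g_{t+1})=\Delta(e_i,g_{2h+1})=1$. The nodes of
$g_{t+1}\setminus g_t$ all lie in $V_3$, at distance $1$ from $g_t$, so
$\Delta(g_{t+1},g_t)=2$. For $g_0=\{x,a,y\}$ and $e_i$, the only pair admitted
by Definition~\ref{def:dist} is $x,y$, so $\Delta(g_0,e_i)=1$. Thus $H_2$
contains
\[
g_0\leftrightarrow g_1\leftrightarrow\dots\leftrightarrow g_{2h+1}
\qquad\text{and}\qquad g_0\to e_i\to g_{2h+1}\quad(1\le i\le K),
\]
and $C$ is $2$-clustered.

\paragraph{The execution.}
With probability at least $1/16$, the first two queries are a pendant
$p_1\in V_1$ and a pendant $p_2\in V_2$. The only shortest path between them
is $p_1,x,a,a',p_2$, so the algorithm queries $a$ and then $x$. This deletes
every $g_t$ and no $e_i$. Now $\ell=\infty$, and with conditional probability
at least $1/4$ the fifth query is a pendant $p_3\in V_3$. Assume all of this
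happens.

Consider a moment at which each leg is either wholly unlabeled or has had its
$e_i$ deleted, at least one leg is unlabeled, and $p_3$ is the only labeled
node of $V_3$ outside the legs. This is the situation after the fifth query.
Every path in $G-D$ from $x$ to a node of $L$ with label $2$ passes through
the unlabeled node $o$. Reaching $o$ takes $h+1$ steps along an unlabeled leg,
and at least $h+2$ steps through $y$. So $\ell=h+2=2^b$, and the chosen path
follows an unlabeled leg, say leg $i$.

The algorithm now queries the nodes of this leg that are
$2^{b-1},2^{b-2},\dots,1$ steps from $x$, all of which have label $2$. The
last of them is $v_i$. These $b$ queries delete $e_i$ and nothing else, so the
same situation recurs until all legs are used. Recovering $C$ thus takes
$5+bK$ queries. \qed

\subsection{Proof of Theorem~\ref{thm:literal}}
The bound on random queries, the chain~\eqref{eq:chain} and the inequality
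$N_j\le R$ in Section~\ref{sec:proofmain} used no clusteredness. Only the high
levels need a new estimate. Put $c=\lceil\log_2\kappa\rceil$, fix $j\ge c+3$,
and let $t=2^{j-c-3}$. At level $j$ we have $\ell\ge2^{j-1}+1\ge4t\kappa+1$.
We claim that
\begin{equation}\label{eq:pack}
N_j\le 2m+|\partial C|/t .
\end{equation}

Let $L_i$ be the value of $L$ that goes with $D_i$ in~\eqref{eq:chain}, and
put $L_{N_j+1}=V$ and $D_{N_j+1}=C$. For each $i\le N_j$ choose
$e_i\in D_{i+1}\setminus D_i$ and differently labeled nodes
$u_i,v_i\in e_i\cap L_{i+1}$, say $u_i\in V_r$ and $v_i\in V_s$.
By~\eqref{eq:key}, the sets $L_i\cap V_r$ and $L_i\cap V_s$ cannot both
contain a node at distance less than $2t\kappa$ from $e_i$. Exchanging the two
sides if necessary, we may assume that
\begin{equation}\label{eq:far}
d(w,e_i)\ge2t\kappa\qquad\text{for all }w\in L_i\cap V_r .
\end{equation}
Call the ordered pair $(r,s)$ the \emph{type} of $i$. Since
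$u_1,\dots,u_{i-1}\in L_i$, and since different components are at infinite
distance, \eqref{eq:far} shows that the $u_i$ are pairwise at distance at
least $2t\kappa$. So the balls $B_i=\{w:d(u_i,w)<t\kappa\}$ are disjoint.

At most $2m$ indices are the last of their type. For any other index $i$, take
$i'>i$ of the same type $(r,s)$ and a directed path of $H_\kappa$ from $e_i$
to $e_{i'}$ inside $C_{rs}$. For each arc $e\to e'$ of this path, every node
of $e\cap V_r$ is at distance less than $\kappa$ from some node of
$e'\cap V_r$. Starting at $u_i$, we can therefore reach $e_{i'}$ through nodes
of $\partial C\cap V_r$ by jumps shorter than $\kappa$. By~\eqref{eq:far} for
$i'$, we end at distance at least $2t\kappa$ from $u_i$. On the way, the
distance from $u_i$ takes a value in each of the $t$ intervals
$[0,\kappa),\dots,[(t-1)\kappa,t\kappa)$. Hence $B_i$ contains at least $t$
nodes of $\partial C$, and \eqref{eq:pack} follows.

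Let $\lambda=\lceil\log_2(|\partial C|/R)\rceil\ge0$. The levels
$j\le c+\lambda+2$ contribute at most $R(c+\lambda+2)$ bisections. There are
at most $\lceil\log_2n-\log_2\kappa\rceil$ higher levels, and they have
$t=2^\lambda,2^{\lambda+1},\dots$. By~\eqref{eq:pack} they contribute at most
\[
2m\lceil\log_2n-\log_2\kappa\rceil+2^{1-\lambda}|\partial C|
\ \le\ 2m\lceil\log_2n-\log_2\kappa\rceil+2R .
\]
Adding the random queries as before completes the proof. \qed

\end{document}
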